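# Instant Training of Graph Neural Networks on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic propagation algorithms keep the node representations of a Graph Neural Network (GNN) current while the graph changes. The trained weights, however, are still refreshed by retraining. We show that training can be made instant as well, and we determine its cost. For a smooth, strongly convex training loss on an undirected $n$-node graph, we maintain weights within $\varepsilon$ of the optimal loss under arbitrary, adaptively chosen edge insertions and deletions. At accuracy $\varepsilon=1/n$, each update takes polylogarithmic expected time, whereas every retraining schedule needs $\Omega(\sqrt n)$. At higher accuracy, the optimal amortized update time on sparse graphs is $\tilde\Theta((n\varepsilon)^{-1/4})$ with randomization and $\tilde\Theta(\varepsilon^{-1/4})$ without, until it reaches the cost of recomputation. The lower bounds are unconditional in the loss-oracle model. The results cover the decoupled model of InstantGNN, including symmetric normalization, and constant-depth nonlinear GNNs with averaging aggregators in which every layer is trained. For nonconvex losses, we maintain an $n^{-1/3}$-stationary point in polylogarithmic amortized time.

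## 1 Introduction

A scalable GNN typically propagates features over the graph and then trains a classifier on the result. InstantGNN, due to Zheng, Wang, Wei, Liu and Wang [1], uses the representation matrix

$$
\mathbf Z=\sum_{j\ge0}\alpha(1-\alpha)^j\big(\mathbf D^{-\beta}\mathbf A\mathbf D^{\beta-1}\big)^j\mathbf X \tag{1}
$$

and repairs an approximation of it locally after each graph event. The classifier is retrained periodically, or when $\mathbf Z$ has moved far enough.

**Motivation.** Fresh representations give fresh predictions only if the weights are also fresh, and scheduling cannot make that cheap. One edge can move the optimal weights by $\Theta(1/n)$. Keeping the loss within $\varepsilon$ of its minimum can therefore require a retraining every $O(n\sqrt\varepsilon)$ events, at an amortized cost of $\Omega(\varepsilon^{-1/2})$. The customary target for strongly convex training on $n$ examples is $\varepsilon\approx1/n$ (see [7]), where this cost is $\sqrt n$. We ask: *can the trained model itself be maintained without retraining, and how fast?*

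The obstacle is that one edge may change the loss of every node. Even one node's loss is a nonlinear function of the whole graph.

**Contributions.** We answer the question up to logarithmic factors on sparse graphs.

**Table 1.** Amortized time per edge event on graphs with $\tilde O(n)$ edges, for strongly convex losses. Every entry is capped at $n$.

| Class of algorithms | Accuracy $\varepsilon$ | $\varepsilon=1/n$ | $\varepsilon=1/n^2$ |
|---|---|---|---|
| Any retraining schedule | $\tilde\Theta(\varepsilon^{-1/2})$ | $n^{1/2}$ | $n$ |
| Deterministic | $\tilde\Theta(\varepsilon^{-1/4})$ | $n^{1/4}$ | $n^{1/2}$ |
| Randomized | $\tilde\Theta(1+(n\varepsilon)^{-1/4})$ | polylog $n$ | $n^{1/4}$ |

- On every graph, whatever its degrees, an edge event takes expected time $\tilde O(1+1/(n\varepsilon))$, without amortization (Theorem 2(a)). Dynamic features and labels are also supported.
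- Applying dynamic push to both the forward and the backward pass, and sampling only the residuals, gives the fourth-root bounds (Theorem 2(b,c)).
- For nonconvex losses, we maintain an $\eta$-stationary point in amortized time $\tilde O(1+1/(n\eta^3))$ (Theorem 3).
- We prove matching lower bounds for Table 1 (Theorem 4). They hold already when the graph is a matching. Thus, in the worst case, propagation over an arbitrary sparse graph adds only logarithmic factors to the cost of training.

The main idea is to track the gradient of the loss. On an undirected graph, its derivative with respect to an edge weight is $1/n$ times a bounded function of two node values in an auxiliary GNN. A few random walks estimate this derivative with negligible bias, so the errors of successive events cancel.

## 2 Preliminaries

The graph is undirected, on a fixed set of $n$ nodes. Each node has a permanent self-loop, which contributes one to its degree. All vector norms are Euclidean.

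**Table 2.** Notation.

| Notation | Description |
|---|---|
| $\mathbf A,\mathbf D,\mathbf W=\mathbf D^{-1}\mathbf A$ | adjacency, degree and random walk matrices |
| $d(v),\ x(v)$ | degree and attribute vector of node $v$ |
| $m,\ \bar d=m/n$ | upper bounds on $\sum_v d(v)$ and on the average degree |
| $\theta\in\Theta\subset\mathbb R^p$ | trainable weights; $\Theta$ is a compact convex body |
| $F$ | training loss on the current graph |
| $\varepsilon,\eta,\delta$ | accuracy of the loss, the gradient and the cache |

### 2.1 Dynamic Graphs

The input is an initial graph followed by $k$ events. An *edge event* inserts or deletes an edge and has **size** $1$.

**Dynamic Attributes.** The vector $x(v)$ lies in a bounded box $\mathcal X$. It contains the features $\mathbf X(v)$ and the label of $v$, if any. An *attribute event* changes it by $\Delta x$ and has size $d(v)\|\Delta x\|$. A similar degree-weighted charge appears in [1]. We write $\Lambda$ for the total size of the events.

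**Problem Definition.** After every event, publish $\theta\in\Theta$ with
$$F(\theta)\le\min_\Theta F+\varepsilon,$$
where $F$ is defined by *exact* propagation on the current graph. The adversary may choose each event after seeing all earlier outputs and random bits.

### 2.2 Propagation-based GNNs

For $\alpha\in(0,1]$, put $\rho=1-\alpha$ and
$$\mathbf K_\alpha=\alpha\sum_{j\ge0}\rho^j\mathbf W^{j+1}.$$
Then $\mathbf K_1$ is mean aggregation, and $\alpha\mathbf I+\rho\mathbf K_\alpha$ is the Personalized PageRank matrix.

Let $\xi(v)=(\theta,x(v),\ln d(v))$. A **network** of depth $L$ computes

$$
h_0(v)=\varphi_{0,v}(\xi(v)),\qquad z_l=\mathbf K_lh_{l-1},\qquad h_l(v)=\varphi_{l,v}\big(\xi(v),h_{l-1}(v),z_l(v)\big), \tag{2}
$$

where $\mathbf K_l=\mathbf K_{\alpha_l}$. The map $\varphi_{l,v}$ takes values in a bounded box $\mathcal B_l$ centered at zero. It is defined for all $\xi\in\Theta\times\mathcal X\times[0,\infty)$ and $h,z\in\mathcal B_{l-1}$. The network has **order $r$** if all its maps are $C^r$, with partial derivatives of orders $1,\dots,r$ bounded by $B$.

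We consider two models.

- **Decoupled model.** Here $F=\frac1n\sum_v\ell_v(\theta,x(v),\mathbf Z(v))$, with $\mathbf Z$ as in (1) and $\beta\in[1/2,1]$. Each $\ell_v$ is $C^3$, with derivatives of orders $1,2,3$ bounded by $B$ for all values of its last argument.
- **Deep model.** Here $F=\frac1n\sum_vh_L(v)$ for a network of order 3 whose scalar output is the node's loss.

The first model includes regularized softmax regression and smooth multilayer perceptrons, provided that the rows of $\mathbf Z$ stay bounded or the classifier first applies a map such as $\tanh$. The rows are always bounded when $\beta=1$. The second model includes GraphSAGE with mean aggregation and smooth activations.

**Conventions.** The depth is fixed. The *model constants* are the dimensions, $B$, the radii of $\Theta$ and the boxes, the numbers $1/\alpha_l$, and $1/\mu$ when $F$ is $\mu$-strongly convex. The letter $C$ denotes a quantity polynomial in these, and may change from line to line. The notation $\tilde O$ hides $C$ and powers of $\log n$.

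We assume $\varepsilon,\eta\le1$, and that $k$, $1/\varepsilon$ and $1/\eta$ are polynomially bounded in $n$. High probability means $1-n^{-c}$ for any desired constant $c$. We count real arithmetic operations. Projecting onto $\Theta$, or evaluating one map with its first two derivatives, takes time $C$.

## 3 Related Work

### 3.1 Dynamic Propagation

Zhang, Lofgren and Goel [2] analyzed dynamic push for Personalized PageRank, and [1] extended it to (1). Jayaram et al. [3] studied PageRank under adversarial updates. Banihashem et al. [4] maintain nonlinear propagation with degree-normalized error $\delta$ in amortized time $O(1/\delta)$. Their propagation has no learned parameters. Our Lemma 5 is a layered version of the potential argument in [2, 4].

### 3.2 Updating Trained Models

Certified graph unlearning [5, 6] corrects a linear classifier by a Newton step computed over the training set. Without a graph, Mavrothalassitis et al. [7] maintain a strongly convex empirical minimizer under insertions with $\tilde O(\varepsilon^{-1/3})$ gradients per insertion, apart from an additive term. They also give a lower bound with exponent $1/4$ for a restricted class of first-order methods. Our algorithms use second derivatives and lie outside that class.

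We build on several known techniques:

- Lemma 1 is randomized multilevel Monte Carlo [8, 9], which was applied to nested expectations in [10].
- Our gradient recursion follows [11, 12]. Integrating sampled second derivatives along a parameter path comes from [13].
- Cached activations serve as control variates in [14], and [15] writes backpropagation as message passing. Sampling the residuals of a push algorithm comes from bidirectional PageRank estimation [16].
- Our lower bound uses the random-bump method of parametric integration [17].

**Limitation.** These works maintain representations, or update a model by a pass over the data, or assume that an event changes one example. We know of no earlier bound below $\varepsilon^{-1/2}$ per edge event for the problem of Section 2.1.

## 4 Instant Training

Fix a coordinate $i$ and let $Q=\partial F/\partial\theta_i$. Sections 4.1–4.4 maintain $Q$ while the graph, the attributes and $\theta$ all change. Section 4.5 uses the maintained gradient for training. To interpolate an edge event, we allow one edge at a time to have a weight $w_{uv}\in[0,1]$. All proofs are in the appendix.

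### 4.1 Basic Sampling Method

Let $J=\tilde O(1)$ be an integer, chosen below. The letter $\kappa\ge1$ denotes a quantity polynomial in $J$ and the model constants. A **$\delta$-sampler** for a vector $y$ runs in expected time $\tilde O(1)$ and returns $Y$ with

$$
\mathbb E\|Y-y\|^2\le\kappa\delta^2,\qquad \|\mathbb EY-y\|^2\le\kappa\delta^2\,2^{-J}. \tag{3}
$$

**Lemma 1.** *Suppose $y$ has a $\delta$-sampler, and $f$ is $C$-Lipschitz on a possibly unbounded box containing $y$. Then $f(y)$ has a $\delta$-sampler. The construction does not need to know $\delta$.*

A **cache** for (2) stores vectors $\hat h_l(v)\in\mathcal B_l$ and $\hat z_l(v)\in\mathcal B_{l-1}$, together with the neighbor sums $S_l=\mathbf A(\alpha_l\hat h_{l-1}+\rho_l\hat z_l)$. Its residuals are

$$
r_l(v)=\varphi_{l,v}(\xi(v),\hat h_{l-1}(v),\hat z_l(v))-\hat h_l(v),\qquad s_l(v)=\frac{S_l(v)}{d(v)}-\hat z_l(v),
$$

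with $r_0(v)=\varphi_{0,v}(\xi(v))-\hat h_0(v)$. The cache is **$\delta$-accurate** if all residuals have norm at most $C\delta$. The all-zero cache is always $1$-accurate and needs no storage.

**Lemma 2.**

*(a) Given a $\delta$-accurate cache for a network of order 1, every $h_l(v)$ is within $C\delta$ of $\hat h_l(v)$ and has a $\delta$-sampler.*

*(b) In both models, $Q$ and $\nabla_\theta Q$ are bounded by $C$ and have $1$-samplers that use no cache.*

### 4.2 Instant Gradient Method

The next lemma expresses the global effect of an event through values at the nodes it touches.

**Lemma 3.** *In both models there is an* influence network *of order 1 and constant depth, whose output $y(v)$ contains blocks $y^x(v)$ and $y^\theta(v)$, such that*

$$
\frac{\partial Q}{\partial w_{uv}}=\frac{\Gamma(y(u),y(v))}{n},\qquad
\nabla_{x(v)}Q=\frac{d(v)\,y^x(v)}n,\qquad
\nabla_\theta Q=\frac1n\sum_vd(v)\,y^\theta(v). \tag{4}
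$$

*The function $\Gamma$ is bounded by $C$ and is $C$-Lipschitz. In particular, an event of size $\lambda$ changes $\nabla F(\theta)$ by at most $C\lambda/n$, for every $\theta$.*

An **operation** is an event or a move of $\theta$. A move has size $n\|\Delta\theta\|$. We perform each operation along a straight line and cut it into **steps**, which share its size proportionally. If a step of size $\lambda$ changes $Q$ by $\Delta Q$, its **rate** is $n\Delta Q/\lambda$.

**Lemma 4.**

*(a) The rate of every step has a $1$-sampler that uses no cache.*

*(b) Suppose a cache for the influence network is $\delta$-accurate throughout the step, and $\hat T=\frac1n\sum_vd(v)\hat y^\theta(v)$ is known. Then the rate has a $\bar d\delta$-sampler. It can also be computed deterministically to within $C\bar d\delta$ in time $\tilde O(1)$.*

Algorithm 1 adds up sampled increments. It also mixes in fresh samples of $Q$, so that old errors decay.

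> **Algorithm 1: Instant Gradient.** Let $N=\lceil144\kappa/\eta^2\rceil$.
>
> 1. Set $g$ to the mean of $N$ samples of $Q$.
> 2. Cut each operation into steps of size at most $n/N$.
> 3. For a step of size $\lambda$, draw a sample $Y$ of its rate, perform the step, and draw a sample $\hat Q$ of the new $Q$. Set
> $$g\leftarrow(1-1/N)(g+\lambda Y/n)+\hat Q/N.$$

### 4.3 Extension to High Accuracy

For $\eta<n^{-1/2}$, we reduce the variance by maintaining a cache. A **push** adds $r_l(v)$ to $\hat h_l(v)$, or $s_l(v)$ to $\hat z_l(v)$, and updates the affected neighbor sums.

**Lemma 5.** *Fix a network of order 1, weights $\bar\theta$, and $\delta\in[1/\mathrm{poly}(n),1]$. A cache whose residuals at $\bar\theta$ have norm at most $\delta$ can be built in time $\tilde O(m)$. Pushes preserve this property through edge and attribute steps of total size at most $\delta n$, in total time $\tilde O(m)$ plus $\tilde O(1)$ per step.*

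> **Algorithm 2: Cached Gradient.** Cut the operations into epochs of total size $\delta n$, and into steps of size at most $\delta n/m$.
>
> 1. At the start of an epoch, set $\bar\theta\leftarrow\theta$ and build a cache for the influence network. Compute $g$ within $\eta/2$ of $Q$ by full propagation.
> 2. For a step of size $\lambda$, obtain an estimate $Y$ of its rate from Lemma 4(b). Set $g\leftarrow g+\lambda Y/n$.
> 3. Perform the step. Push until all residuals at $\bar\theta$ have norm at most $\delta$, keeping $\hat T$ up to date.

To see where the fourth root comes from, take $m=O(n)$. An epoch moves $Q$ by $O(\delta)$. The cache predicts this movement up to $O(\delta^2)$, and sampling reduces the error to about $\delta^2/\sqrt n$. The cost per event is about $1/\delta$. Setting $\delta^2/\sqrt n=\sqrt\varepsilon$ gives $(n\varepsilon)^{-1/4}$.

### 4.4 Analysis

In the randomized algorithms, we run $\tilde O(1)$ copies of $g$ with independent samples and report their median. We do this for every coordinate of $\nabla F$.

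**Theorem 1 (Cost of Gradient Tracking).** *Consider at most $k'$ adaptively chosen operations of total size at most $\Lambda'$, both polynomial in $n$. With high probability, one can maintain $g$ with $\|g-\nabla F(\theta)\|\le\eta$ after every operation, at any of the following costs.*

*(a) Expected time $\tilde O(m+\eta^{-2})$ initially, and $\tilde O(1+\lambda/(n\eta^2))$ for each operation of size $\lambda$.*

*(b) Expected total time $\tilde O\big(m+k'+\Lambda'\bar d^{5/4}(n\eta^2)^{-1/4}\big)$, if $\eta\le n^{-1/2}$.*

*(c) Total time $\tilde O\big(m+k'+\Lambda'\bar d^{3/2}\eta^{-1/2}\big)$, deterministically.*

### 4.5 Training without Retraining

Let $H\le C$ bound the norm of $\nabla^2F$, and write
$$\theta^+=\operatorname{Proj}_\Theta(\theta-g/H).$$
The tracker charges for the distance that $\theta$ travels, so we limit this distance.

Suppose every $F$ is $\mu$-strongly convex. By Lemma 3, an event of size $\lambda$ moves the minimizer by at most $C_0\lambda/n$, for some $C_0\le C$. Put $q=\mu/(2H)$ and $R=2\eta/\mu$.

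> **Algorithm 3: Instant Training.**
>
> 1. Start the tracker at any $\theta\in\Theta$, call CHASE$(\operatorname{diam}\Theta)$, and publish $\theta^+$.
> 2. Pass each event, of size $\lambda$, to the tracker. Call CHASE$(C_0\lambda/n)$ and publish $\theta^+$.
>
> **Function** CHASE$(\Delta)$. Set $b\leftarrow2\Delta/q$. Repeat $\lceil q^{-1}\ln(1+\operatorname{diam}\Theta/R)\rceil$ times: move $\theta$ toward the current $\theta^+$ by distance $\min\{b,\|\theta^+-\theta\|\}$, and subtract that distance from $b$.

**Theorem 2 (Cost of Training).** *In either model, suppose $F$ is $\mu$-strongly convex initially and after every event. With high probability, all published weights are within $\varepsilon$ of the optimal loss, at any of the following costs.*

*(a) Expected time $\tilde O(m+1/\varepsilon)$ initially, and $\tilde O(1+\lambda/(n\varepsilon))$ for each event of size $\lambda$.*

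*(b) Expected total time $\tilde O\big(k+(n+\Lambda)\,\bar d^{5/4}(n\varepsilon)^{-1/4}\big)$, if $\varepsilon\le1/n$.*

*(c) Total time $\tilde O\big(k+(n+\Lambda)\,\bar d^{3/2}\varepsilon^{-1/4}\big)$, deterministically.*

Without convexity, call $\theta$ **$\eta$-stationary** if $\nabla F(\theta)+\mathcal N_\Theta(\theta)$ contains a vector of norm at most $\eta$, where $\mathcal N_\Theta$ is the normal cone. In the interior of $\Theta$ this means $\|\nabla F(\theta)\|\le\eta$.

**Theorem 3 (Cost of Nonconvex Training).** *In either model, an $\eta$-stationary point can be maintained after every event, with high probability, in expected total time $\tilde O\big(m+k+(1+\Lambda/n)\eta^{-3}\big)$.*

## 5 Lower Bounds

We use the standard oracle model for finite sums. One call returns the value and all derivatives of one loss $\ell_v$ at one point. We count all calls, including those made during preprocessing. A *retraining schedule* is an algorithm that spends $\Omega(n)$ time whenever it changes the published weights.

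**Theorem 4 (Optimality).** *Fix $\alpha\in(0,1)$, $\beta$ and $p\ge1$. Let $c_0>0$ be a sufficiently small constant, and let $n$ be a sufficiently large multiple of $2p+1$. The following hold for the decoupled model with constant $B$, $\mu=1/2$, edge events only, and graphs that are matchings apart from their self-loops.*

*(a) Let $\varepsilon\le c_0/n$ and $M=\min\{n,(n\varepsilon)^{-1/4}\}$. An algorithm that is correct after each event with probability at least $2/3$ makes $\Omega(kM)$ expected calls on some instance with $k=\Theta(nM^{p-1})$ events.*

*(b) For deterministic algorithms and $\varepsilon\le c_0$, the same holds with $M=\min\{n,\varepsilon^{-1/4}\}$.*

*(c) For $\varepsilon\le c_0$, every retraining schedule needs amortized time $\Omega(\min\{n,\varepsilon^{-1/2}\})$.*

For $p=1$, the instances use only insertions. When $M\ge n^{\Omega(1)}$, taking $p$ large shows that no fixed polynomial amount of preprocessing helps.

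Full-gradient training takes time $\tilde O(m)$, which gives the cap in Table 1. By Lemma 3, repeating it every $\lceil n\sqrt\varepsilon/C\rceil$ edge events attains the first row. Theorems 2 and 4 give the rest of the table.

## 6 Conclusion

For strongly convex losses, the weights of a GNN can follow an adversarially changing graph at accuracy $1/n$ in polylogarithmic time per edge. Beyond that accuracy, the optimal cost on sparse graphs is $\tilde\Theta((n\varepsilon)^{-1/4})$.

The results are asymptotic. The hidden factors grow with the width, the depth and $1/\alpha$, and we report no experiments. The analysis does not cover ReLU, attention, or symmetric normalization between trained nonlinear layers. We do not claim optimality for dense graphs, nonconvex losses, or a particular explicit loss such as least squares.

## A Proofs

We begin with three basic facts. Write $\langle f,f'\rangle_{\mathbf D}=\sum_vd(v)\,f(v)\cdot f'(v)$.

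**Proposition 1.** *The matrix $\mathbf K=\mathbf K_\alpha$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle_{\mathbf D}$. Any of its rows can be sampled in expected time $\tilde O(1)$. The vector $z=\mathbf Kh$ is the unique solution of $z=\mathbf W(\alpha h+\rho z)$. Moreover,*
$$
(\mathbf I-\rho\mathbf W)^{-1}=\mathbf I+\tfrac\rho\alpha\mathbf K,\qquad
\mathbf Z=\mathbf D^{1-\beta}(\alpha\mathbf I+\rho\mathbf K)\mathbf D^{\beta-1}\mathbf X .
$$

*Proof.* The matrix $\mathbf W$ is stochastic and $\mathbf{DW}$ is symmetric. The identities follow from the geometric series and $\mathbf D^{-\beta}\mathbf A\mathbf D^{\beta-1}=\mathbf D^{1-\beta}\mathbf W\mathbf D^{\beta-1}$. To sample a row, run a random walk that stops with probability $\alpha$ after each move. Balanced trees support edge updates, weighted neighbor sampling and degree-proportional node sampling in time $O(\log n)$. ∎

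**Proposition 2.** *If $h_L$ is the output of a network of order $r\ge2$, then $\partial h_L/\partial\theta_i$ is the output of a network of order $r-1$ and the same depth.*

*Proof.* Let a prime denote $\partial/\partial\theta_i$. Carry the pair $(h_l,h_l')$ through the layers, using
$$z_l'=\mathbf K_lh_{l-1}',\qquad h_l'=\partial_{\theta_i}\varphi_l+(\partial_h\varphi_l)h_{l-1}'+(\partial_z\varphi_l)z_l'.$$
These maps are $C^{r-1}$. Their boxes and derivative bounds grow by a factor of at most $C$ per layer. ∎

**Proposition 3.** *Consider an odd number $\nu$ of real processes $e_t^{(j)}=\sum_{i\le t}X_i^{(j)}$. Suppose that, given the past, $X_i^{(1)},\dots,X_i^{(\nu)}$ are independent with common mean $b_i$ and variance $v_i$. Suppose also that $\sum_i|b_i|\le b$ and $\sum_iv_i\le V$ always hold. With probability at least $1-2^{-\nu}$, the median of the $e_t^{(j)}$ has absolute value at most $b+4\sqrt V$ for all $t$.*

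*Proof.* Let $M_t^{(j)}=\sum_{i\le t}(X_i^{(j)}-b_i)$. For a set $S$ of copies, conditional independence shows that
$$\prod_{j\in S}\Big((M_t^{(j)})^2+V-\sum_{i\le t}v_i\Big)$$
is a nonnegative martingale with initial value $V^{|S|}$. By the maximal inequality for nonnegative martingales, the probability that all $j\in S$ ever satisfy $|M_t^{(j)}|>4\sqrt V$ simultaneously is at most $16^{-|S|}$. A bad median requires this for some $S$ with $|S|\ge\nu/2$. There are at most $2^\nu$ such sets. ∎

The processes in Proposition 3 need not be independent of each other. This is why an adaptive adversary is allowed.

### A.1 Proof of Lemma 1

For $0\le j\le J$, define $Y_j$ by averaging $2^j$ samples of $y$, projecting onto the box, and applying $f$. By (3), the average has mean squared error at most $\kappa\delta^2(2^{-j}+2^{-J})$. Hence
$$\mathbb E\|Y_j-f(y)\|^2\le\kappa'\delta^22^{-j},\qquad \kappa'=2C^2\kappa.$$

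Let $Y_j'$ be a copy of $Y_j$, and let $I_j$ be Bernoulli with mean $2^{-j}$, all independent. Return
$$Y=Y_0+\sum_{j=1}^J2^jI_j\,(Y_j-Y_{j-1}'),$$
computing a term only when $I_j=1$. The expected number of samples is $O(J)$.

The expectation telescopes to $\mathbb EY_J$, so the squared bias is at most $\kappa'\delta^22^{-J}$. The variance is at most
$$\kappa'\delta^2+\sum_{j=1}^J2^j\,\mathbb E\|Y_j-Y_{j-1}'\|^2\le(1+6J)\kappa'\delta^2.\qquad∎$$

We will also use the following **mixture rule**. Suppose an index $\omega$ can be drawn in expected time $\tilde O(1)$. Suppose each $y_\omega$ has a $\delta_\omega$-sampler, with $\mathbb E\delta_\omega^2\le C\delta^2$, and all $y_\omega$ lie within $C\delta$ of one point. Then drawing $\omega$ and sampling $y_\omega$ is a $\delta$-sampler for $\mathbb Ey_\omega$. The first bound in (3) follows from the triangle inequality, and the second from Jensen's inequality.

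### A.2 Proof of Lemma 2

**(a)** We use induction on $l$. The value $h_0(v)$ can be computed exactly, and it differs from $\hat h_0(v)$ by $r_0(v)$.

For $l\ge1$, subtract $\hat z_l+s_l=\mathbf W(\alpha_l\hat h_{l-1}+\rho_l\hat z_l)$ from the equation for $z_l$. Proposition 1 gives

$$
z_l(v)=\mathbb E_{u\sim\mathbf K_l(v,\cdot)}\Big[\hat z_l(v)+s_l(v)+h_{l-1}(u)-\hat h_{l-1}(u)+\tfrac{\rho_l}{\alpha_l}s_l(u)\Big].
$$

By induction, the bracket is within $C\delta$ of $\hat z_l(v)$. Its only unknown term is $h_{l-1}(u)$, which has a $\delta$-sampler. So $z_l(v)$ is within $C\delta$ of $\hat z_l(v)$, and it has a $\delta$-sampler by the mixture rule.

The map $\varphi_{l,v}$ is $C$-Lipschitz. Therefore $\|h_l(v)-\hat h_l(v)\|\le C\delta+\|r_l(v)\|$. Lemma 1, applied to the pair $(h_{l-1}(v),z_l(v))$, supplies the sampler for $h_l(v)$.

**(b)** In the deep model, apply Proposition 2 twice. It shows that $Q$ and the entries of $\nabla_\theta Q$ are uniform averages of outputs of networks of order 1. Use part (a) with the zero cache, and then the mixture rule.

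In the decoupled model, both quantities have the form $\frac1n\sum_vf_v(\mathbf Z(v))$, with $f_v$ bounded by $C$ and $C$-Lipschitz. Let $\Pi=\alpha\mathbf I+\rho\mathbf K_\alpha$ and draw $u\sim\Pi(v,\cdot)$. By Proposition 1, $(d(v)/d(u))^{1-\beta}\mathbf X(u)$ is unbiased for $\mathbf Z(v)$. Since $0\le2-2\beta\le1$, its second moment is at most $C\delta_v^2$, where
$$\delta_v^2=1+\sum_u\Pi(v,u)\frac{d(v)}{d(u)}=1+\sum_u\Pi(u,v).$$
By Lemma 1, $f_v(\mathbf Z(v))$ has a $\delta_v$-sampler. The average of $\delta_v^2$ over $v$ is $2$, so the mixture rule applies. ∎

### A.3 Proof of Lemma 3

**Normal form.** We first find a network of order 2 such that

$$Q=\frac1n\sum_vd(v)\,h_L(v). \tag{5}$$

Write $t=\ln d(v)\ge0$, which is an input of every map. In the deep model, apply Proposition 2 and multiply the output by $e^{-t}$.

In the decoupled model, take $h_0=e^{(\beta-1)t}\mathbf X(v)$, $z_1=\mathbf K_\alpha h_0$, and
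$$h_1=e^{-t}\,(\partial_{\theta_i}\ell_v)\big(\theta,x(v),e^{(1-\beta)t}(\alpha h_0+\rho z_1)\big).$$
The last map and its derivatives of order at most two are bounded by $Ce^{-t}e^{2(1-\beta)t}$. This is at most $C$ because $\beta\ge1/2$.

**Backward pass.** Let $\mathsf J_l^\xi,\mathsf J_l^h,\mathsf J_l^z$ be the Jacobians of the maps of this network at its forward values. Define, node by node,

$$
a_L=1,\qquad c_l=(\mathsf J_l^z)^\top a_l,\qquad a_{l-1}=(\mathsf J_l^h)^\top a_l+\mathbf K_lc_l,
$$
$$
o_l=c_l+\tfrac{\rho_l}{\alpha_l}\mathbf K_lc_l,\qquad (y^\theta,y^x,y^d)=\sum_{l=0}^L(\mathsf J_l^\xi)^\top a_l .
$$

The influence network first records all $h_l$ and $z_l$. It then computes the quantities above in $L$ further layers, with aggregators $\mathbf K_L,\dots,\mathbf K_1$. Its output $y(v)$ is the whole record at $v$. Its maps are polynomials in the recorded values, the original maps and their first derivatives. It therefore has order 1, with all bounds at most $C$.

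**Derivatives.** Let a dot denote differentiation along any change of $(w,x,\theta)$. Then
$$\dot h_l=\mathsf J_l^\xi\dot\xi+\mathsf J_l^h\dot h_{l-1}+\mathsf J_l^z(\mathbf K_l\dot h_{l-1}+\dot{\mathbf K}_lh_{l-1}).$$
Since $\mathbf K_l$ is self-adjoint,
$$\langle a_l,\dot h_l\rangle_{\mathbf D}=\langle(\mathsf J_l^\xi)^\top a_l,\dot\xi\rangle_{\mathbf D}+\langle a_{l-1},\dot h_{l-1}\rangle_{\mathbf D}+\langle c_l,\dot{\mathbf K}_lh_{l-1}\rangle_{\mathbf D}.$$
Differentiating (5) and telescoping gives

$$
n\dot Q=\sum_v\dot d(v)h_L(v)+\langle(y^\theta,y^x,y^d),\dot\xi\rangle_{\mathbf D}+\sum_{l=1}^L\langle c_l,\dot{\mathbf K}_lh_{l-1}\rangle_{\mathbf D}. \tag{6}
$$

When the graph is fixed, this proves the last two identities in (4).

Now vary $w_{uv}$, and let $f_l=\alpha_lh_{l-1}+\rho_lz_l$. Differentiating the equation for $z_l$ with $h_{l-1}$ held fixed gives
$$\dot{\mathbf K}_lh_{l-1}=(\mathbf I-\rho_l\mathbf W)^{-1}\dot{\mathbf W}f_l.$$
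By Proposition 1, the $l$-th summand in the last sum of (6) equals $\langle o_l,\dot{\mathbf W}f_l\rangle_{\mathbf D}$. The vector $\dot{\mathbf W}f_l$ equals $(f_l(v)-z_l(u))/d(u)$ at $u$, has the symmetric value at $v$, and vanishes elsewhere. Thus $n\dot Q$ equals

$$
\Gamma=\sum_{(s,s')\in\{(u,v),(v,u)\}}\Big[h_L(s)+y^d(s)+\sum_{l=1}^Lo_l(s)\cdot\big(f_l(s')-z_l(s)\big)\Big].
$$

This is a quadratic polynomial in the bounded vectors $y(u)$ and $y(v)$, so it is bounded and Lipschitz. Integrating (4) along an event proves the final assertion. ∎

### A.4 Proof of Lemma 4

Choose a uniformly random point of the step. Let $e$ be the unit direction of an attribute or parameter step. By (4) and the fundamental theorem of calculus, the rate is the expectation of
$$\pm\Gamma(y(u),y(v)),\qquad e\cdot y^x(v),\qquad\text{or}\qquad e\cdot\nabla_\theta Q,$$
according to the type of step. Temporarily moving to that point takes time $\tilde O(1)$.

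For (a), all three expressions are bounded by $C$ and have $1$-samplers by Lemmas 1 and 2. Apply the mixture rule.

For (b), the first two expressions have $\delta$-samplers. They stay within $C\delta$ of the values obtained by substituting $\hat y$ for $y$. For the third, draw $v$ with probability proportional to $d(v)$ and use
$$\nabla_\theta Q=\hat T+\frac{\sum_ud(u)}n\,\mathbb E_v\big[y^\theta(v)-\hat y^\theta(v)\big].$$
The bracket has norm at most $C\delta$ and has a $\delta$-sampler. Its coefficient is at most $\bar d$. In each case, the mixture rule gives the sampler, and the cached value gives the deterministic estimate. ∎

### A.5 Proof of Lemma 5

Build the cache layer by layer. Starting from zero, iterate $\hat z_l\leftarrow\mathbf W(\alpha_l\hat h_{l-1}+\rho_l\hat z_l)$ for $O(\alpha_l^{-1}\log(C/\delta))$ rounds. Then choose $\hat h_l$ so that $r_l=0$. This takes time $\tilde O(m)$. Both this construction and pushes keep all cached values in their boxes.

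Define
$$E_{2l}=\sum_vd(v)\|r_l(v)\|,\qquad E_{2l-1}=\sum_vd(v)\|s_l(v)\|,$$
and let $a=\min_l\alpha_l$. Consider a push at $v$ on a residual of norm $t>\delta$ that is counted in $E_j$.

- A push on $r_l(v)$ lowers $E_j$ by $d(v)t$.
- A push on $s_l(v)$ removes $d(v)t$ from $E_j$. It adds back at most $\rho_ld(v)t$ through the neighbor sums, including the self-loop.

In both cases, $E_j$ drops by at least $a\,d(v)t$. The sums $E_i$ with $i<j$ do not change. By Lipschitz continuity, those with $i>j$ grow by at most $C_1d(v)t$ in total, where $1\le C_1\le C$.

Consequently, the potential
$$\Psi=\sum_j\Big(\frac a{2C_1}\Big)^jE_j$$
drops by at least $d(v)\delta/C$. The push costs $\tilde O(d(v))$, including updating a list of the residuals that exceed $\delta$.

Initially $\Psi\le C\delta m$. A step of size $\lambda$ raises $\Psi$ by at most $C\lambda$. For an attribute step, this is Lipschitz continuity. An edge step affects only its endpoints. At an endpoint, $d(v)s_l(v)=S_l(v)-d(v)\hat z_l(v)$ changes by at most $C\lambda$. Also, $\ln d(v)$ changes by at most $2\lambda/d(v)$, so $d(v)\|r_l(v)\|$ changes by at most $C\lambda$.

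All pushes together therefore cost $\tilde O((\delta m+\delta n)/\delta)=\tilde O(m)$. ∎

### A.6 Proof of Theorem 1

It suffices to treat one coordinate and then replace $\eta$ by $\eta/\sqrt p$. Fix $\kappa$ valid for all samplers in Lemmas 2 and 4. Choose $J=\tilde O(1)$ with $2^J\ge\max\{N,m\}$, which is possible because $\kappa$ is polynomial in $J$. Each step is determined before its samples are drawn.

**(a)** The error $e_t=g_t-Q_t$ after step $t$ satisfies
$$e_t=(1-1/N)e_{t-1}+\zeta_t,$$
where
$$\zeta_t=(1-1/N)\frac\lambda n(Y-\text{rate})+\frac{\hat Q-Q_t}N.$$
Since $\lambda/n\le1/N$, conditionally on the past we have
$$\mathbb E\zeta_t^2\le4\kappa/N^2,\qquad|\mathbb E\zeta_t|\le2\sqrt\kappa\,N^{-3/2}.$$
The initial error has variance at most $\kappa/N$ and bias at most $\sqrt{\kappa/N}$.

Fix $T$ and write
$$e_T=(1-1/N)^Te_0+\sum_{t=1}^T(1-1/N)^{T-t}\zeta_t.$$
Proposition 3 applies with $V=5\kappa/N$ and $b=3\sqrt{\kappa/N}$. The median error is thus at most $12\sqrt{\kappa/N}\le\eta$, except with probability $2^{-\nu}$. Take $\nu=\tilde O(1)$ and a union bound over the polynomially many steps.

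An operation of size $\lambda$ has at most $1+\lambda N/n$ steps, each of expected cost $\tilde O(1)$. Initialization costs $\tilde O(m+N)$.

**(b)** At the start of an epoch, we compute $Q$ by building a cache of accuracy $\eta/(C\bar d)$ for the network in (5). By Lemmas 2(a) and 5, this gives error at most $\eta/2$ in time $\tilde O(m)$.

Throughout the epoch, $\|\theta-\bar\theta\|\le\delta$. Within a step, an edge weight or an attribute moves by at most $\delta n/m\le\delta$. The residuals at the true state are therefore at most $C\delta$, and Lemma 4(b) applies.

If the steps of an epoch have sizes $\lambda_t$, their total conditional variance is at most
$$\sum_t\kappa\Big(\frac{\bar d\delta\lambda_t}n\Big)^2\le\kappa\bar d^2\delta^2\cdot\frac\delta m\cdot\delta=\frac{\kappa\bar d\delta^4}n=:V.$$
Their total bias is at most $\sqrt\kappa\,\bar d\delta^22^{-J/2}\le\sqrt V$. By Proposition 3 and a union bound over epochs, the median error is always at most $\eta/2+5\sqrt V$, with high probability. This equals $\eta$ for
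$$\delta^4=\frac{n\eta^2}{100\kappa\bar d}\le1.$$

There are at most $1+\Lambda'/(\delta n)$ epochs and $O(k'+\Lambda'm/(\delta n))$ steps. By Lemma 5, the expected total time is

$$\tilde O(m+k'+\Lambda'\bar d/\delta), \tag{7}$$

which is the claimed bound.

**(c)** Use the deterministic estimates of Lemma 4(b). The error in an epoch is at most $\eta/2+C\bar d\delta^2$. Take $\delta^2=\eta/(2C\bar d)$ in (7). ∎

### A.7 Proof of Theorem 2

Assume that the tracker is always correct. The optimality condition for projection gives

$$H(\theta-\theta^+)-g\in\mathcal N_\Theta(\theta^+). \tag{8}$$

Adding $\nabla F(\theta^+)$ shows that

$$\theta^+\text{ is }\big(2H\|\theta^+-\theta\|+\eta\big)\text{-stationary}. \tag{9}$$

Let $\theta^*$ be the current minimizer, and let $e=\|\theta-\theta^*\|$. An exact projected gradient step contracts the distance to $\theta^*$ by a factor $1-\mu/H=1-2q$. Since $\eta/H=qR$,

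$$\|\theta^+-\theta^*\|\le(1-2q)e+qR\le(1-q)\max\{e,R\}. \tag{10}$$

We claim that CHASE$(\Delta)$ turns $e\le R+\Delta$ into $e\le R$. Once $e\le R$, inequality (10) and convexity of the norm keep it so.

While $e>R$, we have $\|\theta^+-\theta\|\le2e$. Moving a fraction $t$ of the way to $\theta^+$ lowers $e$ by at least $tqe$, which is at least $q/2$ times the distance moved. Hence exhausting the budget $2\Delta/q$ forces $e\le R$. If the budget is not exhausted, every move is complete and multiplies $e$ by at most $1-q$ until $e\le R$. The prescribed number of repetitions then suffices. This proves the claim.

By induction, $e\le R$ at every publication. By (9) and (10), the published point is $(4HR+\eta)$-stationary. For a $\mu$-strongly convex function, an $\eta'$-stationary point has excess loss at most $\eta'^2/(2\mu)$. So $\eta=\sqrt\varepsilon/C$ gives excess loss at most $\varepsilon$.

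Whether or not the tracker is correct, initialization generates $\tilde O(1)$ operations of total size at most $Cn$. An event of size $\lambda$ generates $\tilde O(1)$ operations of total size at most $C\lambda$. Theorem 1 now gives all three bounds. In (b) and (c), the term proportional to $n$ absorbs $m$. ∎

### A.8 Proof of Theorem 3

Use Algorithm 1. Initially and after each event, move $\theta$ to $\theta^+$ as long as $H\|\theta^+-\theta\|>4\eta$. Then publish $\theta^+$, which is $9\eta$-stationary by (9).

Consider a move of length $t>4\eta/H$. By (8), $g\cdot(\theta^+-\theta)\le-Ht^2$. Smoothness gives
$$F(\theta^+)\le F(\theta)-Ht^2+\eta t+Ht^2/2\le F(\theta)-\eta t.$$

The gap $F(\theta)-\min F$ is nonnegative and starts at most $C$. By Lemma 3 and the boundedness of $\Theta$, an event of size $\lambda$ raises it by at most $C\lambda/n$. So the total distance moved is at most $C(1+\Lambda/n)/\eta$, and there are at most $C(1+\Lambda/n)/\eta^2$ moves.

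Stop the algorithm if a move would exceed these bounds, which can happen only after the tracker has failed. The operations then always have total size at most $C(n+\Lambda)/\eta$. Apply Theorem 1(a) and replace $\eta$ by $\eta/9$. ∎

### A.9 Proof of Theorem 4

**The instance.** Let $n=(2p+1)n_0$ and $\Theta=[-1,1]^p$. Every node's loss contains the term $\|\theta\|^2/2$.

For each $i\le p$, create $n_0$ pairs $(u,v)$ of type $i$, with features $\mathbf X(u)=1$ and $\mathbf X(v)=0$. For every $\beta$, we have $\mathbf Z(v)=0$ if the edge $uv$ is absent, and $\mathbf Z(v)=(1-\alpha)/2$ if it is present. Add to the loss of $v$ the term
$$-\theta_i\,\frac{\tanh\mathbf Z(v)}{\tanh((1-\alpha)/2)}.$$

The remaining $n_0$ nodes stay isolated. Fix a smooth function $\psi$ on $\mathbb R^p$, supported in the open ball of radius $1/2$, with $\|\nabla^2\psi\|\le1/2$. Require $\psi(\tau)=c\tau_1$ for $\|\tau\|\le1/4$, where $0<c\le1/4$ is a constant.

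For an integer $1\le b\le n_0$, put $\omega=b/n$ and $M'=\lfloor n_0/b\rfloor$. Add to the loss of each isolated node $v$ the term
$$\omega^3\sum_{j\in\{1,\dots,M'\}^p}\sigma_{v,j}\,\psi(\theta/\omega-j),\qquad\sigma_{v,j}\in\{-1,1\}.$$
The summands have disjoint supports. Hence all derivatives up to order three are bounded by a constant, and an oracle call depends on at most one sign. We let the call reveal that sign.

If $t_i$ pairs of type $i$ are joined, then
$$F(\theta)=\frac{\|\theta\|^2}2-\frac{\theta\cdot t}n+\frac{\omega^3}n\sum_j\Sigma_j\,\psi(\theta/\omega-j),\qquad \Sigma_j=\sum_v\sigma_{v,j}.$$
This function is $1/2$-strongly convex. When $t=bj$, its minimizer is
$$\theta^*=\omega j-\frac{c\omega^2\Sigma_j}n\,e_1,$$
where $e_1$ is the first unit vector. Indeed, this point lies in $\Theta$ and in the region where the $j$-th summand is linear, and the gradient vanishes there.

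An $\varepsilon$-optimal output is within $2\sqrt\varepsilon$ of $\theta^*$. It therefore determines $\Sigma_j$ to within
$$a=\frac{2n\sqrt\varepsilon}{c\omega^2}.$$

Starting from $t=0$, visit all the checkpoints $t=bj$ along a Hamiltonian path of the grid that begins at $(1,\dots,1)$. This takes $k=b\big((M')^p+p-1\big)=\Theta\big(n(M')^{p-1}\big)$ edge events.

**(a)** Take the smallest $b\ge1$ with $a\le\sqrt{n_0}/8$. Then $b=\Theta(\max\{1,n(n\varepsilon)^{1/4}\})$. For small $c_0$ we have $b\le n_0$ and $M'=\Theta(M)$.

Choose the signs independently and uniformly. Condition on the algorithm's random bits and on everything it has seen when it publishes at checkpoint $j$. The unrevealed signs remain independent and uniform.

A sum of $r$ such signs has all point probabilities at most $r^{-1/2}$, and an interval of length $2a$ contains at most $a+1$ of its values. Suppose fewer than $n_0/2$ of the signs $\sigma_{\cdot,j}$ are revealed. For large $n$, the conditional probability of success is then at most
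$$\frac{a+1}{\sqrt{n_0/2}}\le\frac13.$$

The overall success probability is at least $2/3$. Hence at least $n_0/2$ of these signs are revealed with probability at least $1/3$. Summing over $j$, the expected number of calls is at least $n_0(M')^p/6=\Omega(kM)$. Some fixed choice of signs attains this bound.

**(b)** Take the smallest $b\ge1$ with $a\le n_0/4$. Then $b=\Theta(\max\{1,n\varepsilon^{1/4}\})$, and again $M'=\Theta(M)$.

Suppose fewer than $n_0/2$ of the signs $\sigma_{\cdot,j}$ are revealed at checkpoint $j$. Setting the others all to $1$, or all to $-1$, produces the same output. The two values of $\Sigma_j$ differ by more than $n_0>2a$, so that output is wrong on one of the two instances. Thus at least $n_0(M')^p/2=\Omega(kM)$ calls are needed.

**(c)** Omit the signed terms and insert the $n_0$ edges of type 1. After $t$ insertions, the minimizer is $(t/n)e_1$. One vector is $\varepsilon$-optimal for at most $1+2n\sqrt{2\varepsilon}$ values of $t$. The published weights must therefore change $\Omega(\min\{n,\varepsilon^{-1/2}\})$ times during $\Theta(n)$ events, at cost $\Omega(n)$ each. ∎
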